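# Cusps and Mirrors in Semi-Discrete Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Flow Matching from a Gaussian to finitely many atoms divides the source space into cells, one for each atom. We ask at which angles these cells meet. For atoms in general position and arbitrary weights, the angles at a triple junction are always $\pi$, $\pi$ and $0$. The third cell ends in a cusp of exponent $(R+|OH|)/(R-|OH|)$, where $R$, $O$ and $H$ are the circumradius, circumcenter and orthocenter of the three atoms. In particular, for generic atoms that are not collinear, no choice of weights makes Flow Matching an optimal transport. We then determine the exceptions among equally weighted atoms on a sphere. A wall between two cells contains a flat piece only if the reflection exchanging their atoms is a symmetry of the whole dataset. It follows that the cells are all convex, or equivalently that Flow Matching is optimal, exactly when the atoms form an orbit of a finite reflection group.

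## 1 Introduction

Flow Matching (FM) [1, 12, 13] generates samples by integrating a velocity field from a Gaussian source to a target distribution. When the target is a finite dataset $a_1,\dots,a_n$ and the field is exact, the terminal map $\gamma$ sends almost every point to an atom. Pierret, Hertrich, Hurault and Delon [14] began the geometric study of the resulting cells
$$\Gamma_k=\{x\in\mathbb R^d:\gamma(x)=a_k\}.$$
They proved that the cells are open and simply connected, and gave a four-point example with a non-convex cell and curved boundaries. They also observed numerically that affine boundaries are rare.

The natural comparison is with semi-discrete optimal transport (OT), whose Laguerre cells are convex polyhedra [3]. Flows of this kind are not optimal in general [9, 11], but for finite targets the precise results that we know concern small configurations. Bozorgnia [6, Theorem 3.4] treats three equally weighted non-collinear atoms, with the flow started at an intermediate time, and shows that it is optimal only for an equilateral triangle. Han and Lee [8] compute, under a convergence assumption, how the boundaries bend to first order when one vertex of a square is moved.

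A Laguerre diagram is made of flat walls that meet at positive angles. We ask what is left of these two features in FM. **At which angles do the cells meet, and when can a wall be flat?**

**Contributions.** First, we determine the shape of a generic triple junction in every dimension (Theorem 4). Two cells fill complementary half-spaces, and the third is a cusp whose exponent depends only on the shape of a triangle. Generic planar tessellations therefore have no corners, and in dimension $d$ the corners have codimension at least three (Theorem 5). Second, for equally weighted atoms on a sphere, we prove that one flat piece of one wall forces a global mirror symmetry (Theorem 7). Third, we deduce that such atoms have convex cells exactly when they form an orbit of a finite reflection group (Theorem 8). The case $n=3$, $0<t<1$ of this theorem is the characterization in [6]. The Gaussian source, $t=0$, needs an additional argument in complex time.

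The mechanism behind the cusps is classical: the orbits of a gradient flow are typically tangent to the slow direction at a node. It also produces the cusps of Neumann domains [2]. What is new here is the identification of the node, of its eigenvalues, and of the cells that receive its fast direction.

## 2 Background on Semi-discrete Flow Matching and Critical Points

**The exact flow.** Let $d,n\ge2$, $\mu_0=\mathcal N(0,\mathrm{Id})$ and $\mu_1=\sum_k w_k\delta_{a_k}$, with distinct atoms and positive weights. The FM velocity of the independent coupling is
$$v_t(x)=\sum_k\alpha_k\frac{a_k-x}{1-t},\qquad \alpha_k\propto w_k\exp\Big(-\frac{|x-ta_k|^2}{2(1-t)^2}\Big),\qquad\sum_k\alpha_k=1 .$$
We write $\gamma_t$ for its flow and $\mu_t=(\gamma_t)_\#\mu_0$. The cells $\Gamma_k$ are open [14, Theorem 5], and $\mu_0(\Gamma_k)=w_k$.

**Critical points.** A point $O$ is *critical* if it lies in the convex hull of its nearest atoms (see [7]). We use the following result of Biccari, Huang, Liu and Zuazua [5, Corollary 3.2]: *for every $x$, the limit $\gamma(x)=\lim_{t\to1}\gamma_t(x)$ exists and is critical.* They state it for equal weights, so Appendix A includes a short proof for all weights.

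A critical point is *nondegenerate of index $j$* if its nearest atoms are the vertices of a $j$-simplex containing it in its relative interior. The points of index $0$ are the atoms. A point of index $1$ is the midpoint of a *Gabriel pair*, that is, of two atoms whose closed diametral ball contains no other atom. A point of index $2$ is the circumcenter of an acute triangle. We call $\gamma^{-1}(O)$ a *wall* if the index is $1$ and a *junction* if it is $2$.

The atoms are in *general position* if all critical points are nondegenerate and every triangle of index $2$ has a unique longest side. By Carathéodory's theorem, each critical point is the circumcenter of a simplex of atoms containing it in its relative interior. Hence there are finitely many critical points, and general position holds outside a proper algebraic set of configurations.

**Link to optimal transport.** We call the tessellation *polyhedral at time $t\in[0,1)$* if any two of the sets $\gamma_t(\Gamma_k)$ lie on opposite sides of a hyperplane. This holds if these sets are convex. It also holds if $\gamma\circ\gamma_t^{-1}$ is monotone on a set of full measure, and in particular if it is the quadratic OT map from $\mu_t$ to $\mu_1$.

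## 3 Some Preparatory Results

**Rescaling.** As in [8, 15], we pass to the signal-to-noise ratio $s=t/(1-t)$. Then $y=Y_s(x):=\gamma_t(x)/(1-t)$ solves
$$y'=m(s,y):=\sum_k\alpha_ka_k,\qquad \alpha_k\propto w_k\,e^{s\langle y,a_k\rangle-s^2|a_k|^2/2},\qquad y(0)=x,\tag{1}$$
and $\gamma(x)=\lim_{s\to\infty}y/s$. The map $Y_s$ is a real-analytic bi-Lipschitz diffeomorphism that pushes $\mu_0$ to $\sum_kw_k\mathcal N(sa_k,\mathrm{Id})$. The matrix $\nabla_ym$ is $s$ times the covariance of the atoms under $\alpha$, so $Y_s^{-1}$ is $1$-Lipschitz. Translating the atoms by $b$ adds $sb$ to $Y_s$, and dilating them rescales $s$. We use both normalizations freely.

**Capture.** The following is a variant of the capture results in [4, 6, 14]. Put $\xi_{kl}=\log(\alpha_k/w_k)-\log(\alpha_l/w_l)$.

**Lemma 1.** *There is $M>0$ such that a trajectory starts in $\Gamma_k$ whenever, at some time $s>0$, it satisfies $\xi_{kl}>M$ for all $l\ne k$.*

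**Undecided trajectories.** Along a trajectory that is never captured, the posterior weights settle at values fixed by the geometry.

**Lemma 2.** *Let $O$ be nondegenerate of index $j\ge1$. Let $p$ be the vector of its barycentric coordinates with respect to its nearest atoms, extended by zero to the other atoms. Then $\gamma^{-1}(O)\neq\emptyset$, and $\alpha\to p$ along every trajectory starting in $\gamma^{-1}(O)$.*

Both lemmas are proved in Appendix A.

## 4 Junctions of the Flow Matching Cells

We say that $x$ is *split between $\Gamma_k$ and $\Gamma_l$* if there is $\nu\ne0$ such that, for every compact $K\subset\{\langle\cdot,\nu\rangle>0\}$ and all small $\rho>0$,
$$x+\rho K\subset\Gamma_k,\qquad x-\rho K\subset\Gamma_l .$$
Under magnification at such a point, the two cells become complementary half-spaces. A *corner* is a point that lies in no cell and is not split between two cells. In a Laguerre diagram, every point of a face of codimension two is a corner. The proofs for this section are in Appendix B.

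### 4.1 The Cusp Law

Walls behave as one expects.

**Proposition 3.** *Every point of the wall of a Gabriel pair $\{a_k,a_l\}$ is split between $\Gamma_k$ and $\Gamma_l$.*

Junctions look the same to first order, although a third cell reaches them.

**Theorem 4.** *Let $O$ be nondegenerate of index $2$, with nearest atoms $a_1,a_2,a_3$, and suppose that $a_1a_2$ is the unique longest side of their triangle. Let $R$ be its circumradius and $H$ its orthocenter, and put*
$$\kappa=\frac{R+|OH|}{R-|OH|}\in(1,\infty).$$
*Then every $x_*\in\gamma^{-1}(O)$ is split between $\Gamma_1$ and $\Gamma_2$. Moreover, as $\rho\to0$,*
$$\operatorname{vol}\big(B_\rho(x_*)\cap\Gamma_3\big)=\rho^{\,d-1+\kappa+o(1)},\qquad \operatorname{vol}\big(B_\rho(x_*)\setminus(\Gamma_1\cup\Gamma_2)\big)=\rho^{\,d-1+\kappa+o(1)}.$$

Thus the atom at the largest angle receives a cusp, whose mean thickness at scale $\rho$ is $\rho^{\kappa+o(1)}$. For angles $45^\circ,60^\circ,75^\circ$ one finds $\kappa=\sqrt2+\sqrt3$. The exponent depends neither on the other atoms nor on the weights. The cell $\Gamma_3$ ends in a cusp even if it carries almost all of the mass.

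The proof runs as follows. In the time $s^2/2$, the motion near the trajectory of $x_*$ converges to an autonomous gradient flow with a repelling node. Its two positive rates are $\frac R2(R\pm|OH|)$, and their ratio is $\kappa$. Most nearby trajectories leave along the fast direction, and a positivity argument shows that its two ends lead to $a_1$ and $a_2$. The lower bound for $\Gamma_3$ comes from conservation of mass.

### 4.2 Absence of Corners

**Theorem 5.** *Let the atoms be in general position, with arbitrary weights. If $d=2$, there are no corners. If $d\ge3$, the set of corners has Hausdorff dimension at most $d-3$.*

The non-convexity and non-monotonicity found in the example of [14] are therefore the rule.

**Corollary 6.** *Let the atoms be in general position and not collinear. For all weights and all $t\in[0,1)$, the tessellation is not polyhedral at time $t$. In particular, some cell is not convex, and $\gamma$ is neither monotone nor optimal.*

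## 5 Walls of the Flow Matching Cells

We now look for the exceptions to Corollary 6. In this section **the weights are equal and the atoms lie on a sphere**, and general position is not assumed. This covers normalized data, binary data and all affinely independent datasets. The proofs are in Appendix C.

### 5.1 Flat Walls Are Mirrors

**Theorem 7.** *Let $W$ be the wall of a Gabriel pair $\{a_k,a_l\}$, and let $t\in[0,1)$. Some nonempty relatively open subset of $\gamma_t(W)$ lies in a hyperplane if and only if the orthogonal reflection exchanging $a_k$ and $a_l$ maps the set of atoms onto itself. In that case all of $\gamma_t(W)$ lies in a hyperplane.*

So a single atom without a mirror image bends the wall everywhere, however far from the pair it lies.

For $t>0$, one looks far out along the wall, where one unmatched atom dominates all the others and pushes with a definite sign. This fails at $t=0$, because all posterior weights are then equal at every point. Instead, we describe the wall by a function of $s^2$ and let $s^2$ be complex. The behavior as $s\to\infty$ bounds this function outside a thin sector around the negative axis. Flatness at $s=0$ continues it boundedly across that sector. By Liouville's theorem it vanishes, which brings us back to the case $t>0$.

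### 5.2 Convex Cells and Reflection Groups

**Theorem 8.** *For every $t\in[0,1)$, the following are equivalent.*

1. *All the sets $\gamma_t(\Gamma_k)$ are convex.*
2. *The map $\gamma\circ\gamma_t^{-1}$ is almost everywhere the OT map from $\mu_t$ to $\mu_1$.*
3. *The tessellation is polyhedral at time $t$.*
4. *The atoms form a single orbit of a finite group generated by orthogonal reflections in affine hyperplanes.*

FM is therefore optimal for the vertices of a regular polytope, for the permutations of a vector, and for the binary vectors of a fixed Hamming weight. A transitive symmetry group is not enough. The snub cube has a transitive rotation group but no mirror, so none of its walls contains a flat piece. Affinely independent atoms satisfy condition 4 only if they form a regular simplex, because a reflection can exchange only one pair of them, and transpositions acting transitively generate the full symmetric group.

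## 6 Conclusion and Discussion

Generic FM cells meet in cusps where Laguerre cells have corners, and the cusp exponent is an elementary invariant of a triangle of atoms. For uniform data on a sphere, flat walls come only from mirror symmetries, and agreement with OT comes only from reflection groups.

**Limitations and future directions.** Our results concern the exact velocity field. For $d\ge3$, Theorem 5 leaves open whether critical points of index at least $3$ produce corners for generic atoms. Theorem 8 does not extend verbatim beyond the sphere, since collinear atoms and rectangular grids have convex cells without any symmetry. We conjecture that, in general, the polyhedral tessellations come exactly from orthogonal products of collinear measures and uniform measures on reflection orbits. Our method uses a wall that reaches infinity, and bounded walls seem to need another idea.

## A Proofs of the Preparatory Results

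**Convergence for arbitrary weights.** For $s\ge1$, the curve $u=y/s$ is bounded and solves $du/d\log s=m-u=-\nabla_u\Phi$, where
$$\Phi(s,u)=-s^{-2}\log\sum_kw_ke^{-s^2|u-a_k|^2/2}\ge0,\qquad \partial_s\Phi=-2s^{-3}\sum_k\alpha_k\log\frac{\alpha_k}{w_k}\le0 .$$
Hence $\int_1^\infty|m-u|^2\,d\log s<\infty$. In a small neighborhood of a non-critical point, $|m-u|$ is bounded below for large $s$, since $\alpha$ concentrates on the atoms nearest to that point. As $u$ is Lipschitz in $\log s$, all its limit points are critical. The limit set is connected and finite, so it is a single point. ∎

**Proof of Lemma 1.** We have $\xi_{kl}=s\langle y-s\frac{a_k+a_l}2,a_k-a_l\rangle$, so
$$\xi_{kl}'=\xi_{kl}/s+s\big\langle m-\tfrac{a_k+a_l}2,a_k-a_l\big\rangle .$$
If $M$ is large and $\xi_{kl}\ge M$ for all $l\ne k$, then $m$ is close to $a_k$ and the inner product exceeds $|a_k-a_l|^2/4$. All the $\xi_{kl}$ then increase to infinity. Thus $m\to a_k$ and $y/s\to a_k$. ∎

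**Proof of Lemma 2.** Take $O=0$. Let $I$ index the nearest atoms, let $R$ be their norm and $T$ their span, and let $\pi$ be the orthogonal projection onto $T$. Put $\tau=s^2/2$ and $\vartheta=sy$, and write a dot for $d/d\tau$. Then
$$\dot\vartheta=\frac{\vartheta}{2\tau}+m,\qquad\alpha_k\propto w_ke^{\langle\vartheta,a_k\rangle-\tau|a_k|^2},\qquad\frac{\vartheta}{2\tau}=\frac ys.\tag{2}$$
The function $\Lambda(\theta)=\log\sum_{i\in I}w_ie^{\langle\theta,a_i\rangle}$ is strictly convex and coercive on $T$. At its minimizer $\theta_*$, the normalized summands have barycenter $0$, so they equal $p$. For each $r>0$, the radial component of $\nabla\Lambda$ about $\theta_*$ has a positive lower bound on $\{|\theta-\theta_*|\ge r\}$.

If $\gamma(x)=0$, then $\vartheta=o(\tau)$. Hence $\alpha_k\to0$ for $k\notin I$, and
$$\pi\dot\vartheta=\nabla\Lambda(\pi\vartheta)+o(1).\tag{3}$$
If $|\pi\vartheta-\theta_*|\ge r$ at a sufficiently late time, this distance grows linearly from then on, contradicting $\vartheta=o(\tau)$. So $\pi\vartheta\to\theta_*$ and $\alpha\to p$.

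For existence, let $B$ be the closed unit ball of $T$ about $\theta_*$, and start (2) from $B$ at a large time $\tau_0$. As long as $\pi\vartheta\in B$ and $|y-\pi y|\le1$, we have $\vartheta=O(\sqrt\tau)$, so the weights outside $I$ are exponentially small in $\tau$. Only these weights move $y-\pi y$. Therefore $|y-\pi y|\le1/2$ as long as $\pi\vartheta\in B$, and (3) holds uniformly. In particular, $\pi\vartheta$ crosses $\partial B$ transversally outward. If every solution reached $\partial B$, the exit point would define a retraction of $B$ onto $\partial B$, which is impossible. So some solution stays forever, and it satisfies $y/s\to0$. ∎

## B Proofs for Junctions of the FM Cells

We keep the notation of the last proof and fix $x_*\in\gamma^{-1}(0)$, with trajectory $\vartheta_*$ and weights $\alpha^*(\tau)\to p$.

### B.1 The Limiting Flow

For any other trajectory, put $D=\vartheta-\vartheta_*$. Its weights are proportional to $\alpha_k^*e^{\langle D,a_k\rangle}$. By (2), $\dot D=F_\tau(D)$, where $F_\tau(0)=0$ and $F_\tau$ converges in $C^1_{\rm loc}$ to
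$$F(D)=\frac{\sum_{i\in I}p_ie^{\langle D,a_i\rangle}a_i}{\sum_{i\in I}p_ie^{\langle D,a_i\rangle}}=\nabla\Lambda(\theta_*+\pi D).$$
The matrix $C_*=\nabla F(0)=\sum_ip_ia_ia_i^\top$ is positive definite on $T$, vanishes on $T^\perp$, and has trace $R^2$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

For $i\in I$, let $\mathcal B_i$ be the set of initial values for which the solution of $\dot D=F(D)$ satisfies $\langle D,a_i-a_l\rangle\to+\infty$ for all $l\in I\setminus\{i\}$.

**Lemma 9.** *The set $\mathcal B_i$ is open, is invariant under translations in $T^\perp$, and contains points of $T$ arbitrarily close to $0$. If $K\subset\mathcal B_i$ is compact, then every FM trajectory with $D(\tau)\in K$ at a sufficiently late time, depending only on $K$, starts in $\Gamma_i$.*

*Proof.* Let $U=\{D:\langle D,a_i-a_l\rangle>M'\text{ for all }l\in I\setminus\{i\}\}$. This set contains the large multiples of $a_i$. For large $M'$, the field $F$ is close to $a_i$ on $U$, so $\langle F,a_i-a_l\rangle\ge|a_i-a_l|^2/4$ there. Hence $U$ is forward invariant and $\mathcal B_i$ is the union of its backward images. All backward orbits in $T$ tend to $0$, by strict convexity of $\Lambda$. This proves the first sentence.

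The limiting flow carries $K$ into $U$ in a fixed time. By continuous dependence, the true flow started late enough carries $K$ into a fixed bounded subset of $U$ in that time. Now $\xi_{il}=\xi_{il}^*+\langle D,a_i-a_l\rangle$, where $\xi^*_{il}$ converges for $l\in I$ and tends to $+\infty$ for $l\notin I$. If $M'$ was chosen large enough, Lemma 1 applies. ∎

**Lemma 10.** *Suppose that $I=\{1,2\}$, or that $I=\{1,2,3\}$ and $a_1a_2$ is the unique longest side. Then $\lambda_1>\lambda_2$. There are a unit eigenvector $\mathbf e$ for $\lambda_1$ and an open cone $\mathcal P\ni\mathbf e$ with $\mathcal P\subset\mathcal B_1$ and $-\mathcal P\subset\mathcal B_2$. In the second case, $\lambda_{1,2}=\frac R2(R\pm|OH|)$.*

*Proof.* For two atoms, $F(D)=a_1\tanh\langle D,a_1\rangle$, and we take $\mathcal P=\{\langle D,a_1\rangle>0\}$.

For three atoms, put $u=\langle D,a_1-a_3\rangle$, $v=\langle D,a_3-a_2\rangle$ and $d_{ij}=|a_i-a_j|^2$. Using $\sum_ip_ia_i=0$ and $\langle a_i,a_j\rangle=R^2-d_{ij}/2$, the limiting flow becomes
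$$\begin{pmatrix}\dot u\\ \dot v\end{pmatrix}=\frac{1}{p_1e^u+p_2e^{-v}+p_3}\,A\begin{pmatrix}e^u-1\\1-e^{-v}\end{pmatrix},\qquad A=\frac12\begin{pmatrix}p_1d_{13}&p_2(d_{12}-d_{23})\\p_1(d_{12}-d_{13})&p_2d_{23}\end{pmatrix}.$$
All entries of $A$ are positive. On $\mathcal P=\{u,v>0\}$, both derivatives are at least a positive constant times $1-e^{-u}$. So $u,v\to+\infty$ and $\mathcal P\subset\mathcal B_1$. On $-\mathcal P$, both are at most a negative constant times $1-e^{v}$, so $-\mathcal P\subset\mathcal B_2$. The matrix $A$ represents $C_*|_T$ in the coordinates $(u,v)$. By the Perron–Frobenius theorem, its largest eigenvalue is simple and has an eigenvector in $\mathcal P$.

To compute the eigenvalues, identify $T$ with $\mathbb C$. Then $\lambda_1-\lambda_2=|\sum_ip_ia_i^2|$ and $H=a_1+a_2+a_3$. Let $\sigma_2,\sigma_3$ be the other elementary symmetric functions of the $a_i$, so that
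$$a_i^2-Ha_i+\sigma_2-\sigma_3/a_i=0,\qquad 1/a_i=\bar a_i/R^2 .$$
Averaging with the weights $p_i$ gives $\sum_ip_ia_i^2=-\sigma_2=-\sigma_3\bar H/R^2$. Thus $\lambda_1-\lambda_2=R|H|$, while $\lambda_1+\lambda_2=R^2$. ∎

### B.2 Cone Estimates

The difference $\Delta$ of two solutions of (2) satisfies $\dot\Delta=(\frac1{2\tau}+\bar C)\Delta$, where $\bar C$ is the mean posterior covariance along the segment joining them. The weights on this segment are normalized geometric means of the weights at its ends. Hence, for each $\eta>0$, there are $r'>0$ and $\tau_0\ge1$ such that
$$|\dot\Delta-C_*\Delta|\le\eta^2|\Delta|\tag{4}$$
whenever $\tau\ge\tau_0$ and both weight vectors are within $r'$ of $p$. After increasing $\tau_0$, this covers any two trajectories in $\{|D|\le r\}$, for some $r>0$. It also covers the solutions of the linearized equation at $D=0$.

Let $\mathbb R^d=E^+\oplus E^-$ be a spectral splitting of $C_*$, with eigenvalues at least $\lambda_+$ on $E^+$ and at most $\lambda_-<\lambda_+$ on $E^-$. Put $\chi=|\Delta^-|/|\Delta^+|\in[0,\infty]$ for $\Delta\ne0$. By (4),
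$$\tfrac{d}{d\tau}\log\chi\le-(\lambda_+-\lambda_-)+\eta^2(2+\chi+1/\chi),$$
and $\frac d{d\tau}\log|\Delta|$ is within $\eta^2$ of $\langle C_*\Delta,\Delta\rangle/|\Delta|^2$. For small $\eta$, and as long as (4) holds, this gives three facts.

- **(C1)** If $\eta\le\chi\le1/\eta$, then $\frac d{d\tau}\log\chi\le-(\lambda_+-\lambda_-)/2$. So this range is crossed in bounded time, and the cones $\{\chi\le\eta\}$ and $\{\chi<\eta\}$ are forward invariant.
- **(C2)** If $\chi\le\eta$, then $\frac d{d\tau}\log|\Delta|\ge\lambda_+-\eta$.
- **(C3)** If $\chi\ge\eta$ on $[\tau_0,\tau]$, then $|\Delta(\tau)|\le Ce^{(\lambda_-+\eta)\tau}|\Delta(\tau_0)|$. Indeed, the growth rate is at most $\lambda_-+\eta$ while $\chi\ge1/\eta$, and the remaining time is bounded.

Constants may depend on $\eta$ and $\tau_0$, but not on $\tau$ or $\rho$.

### B.3 Proofs of Proposition 3 and Theorem 4

In Steps 1–3 we take $E^+=\mathbb R\mathbf e$. We choose $\eta$ so small that $\lambda_1-\eta>\lambda_2+\eta$ and that the half-cone $\mathcal C=\{\chi\le\eta,\ \langle\cdot,\mathbf e\rangle>0\}$ lies in $\mathcal P$.

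**Step 1: exit along the fast direction.** Suppose that $D\in\pm\mathcal C$ and $|D|\le r$ at a time $\tau\ge\tau_0$. By (C1) and (C2), $D$ later reaches the compact set $\pm\mathcal C\cap\{|D|=r\}$. If $\tau_0$ is large, Lemmas 9 and 10 show that the trajectory starts in $\Gamma_1$ for the sign $+$ and in $\Gamma_2$ for the sign $-$.

**Step 2: the half-spaces.** Let $J_\tau$ be the propagator of the linearized equation from $\tau_0$ to $\tau$. Let $\nu$ be a limit point, as $\tau\to\infty$, of unit normals to the hyperplanes $J_\tau^{-1}(\mathbf e^\perp)$. By (C1), solutions starting in $J_\tau^{-1}(\mathbf e^\perp)$ obey the bound (C3) up to time $\tau$. Solutions starting in $\nu^\perp$ therefore obey it forever.

On the other hand, $J_\tau\mathbf e$ stays in $\mathcal C$ and grows at rate at least $\lambda_1-\eta$. So $\mathbf e\notin\nu^\perp$, and we orient $\nu$ by $\langle\mathbf e,\nu\rangle>0$. If $\langle z,\nu\rangle>0$, then $z$ is a positive multiple of $\mathbf e$ plus a vector of $\nu^\perp$. The direction of $J_\tau z$ is then asymptotic to that of $J_\tau\mathbf e$. By (C1), $J_\tau z$ enters the interior of $\mathcal C$ and stays there.

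For $z$ in a compact subset of this half-space, a common time $\tau_1$ works. If $D(\tau_0)=\pm\rho z$, then $D(\tau_1)=\pm\rho J_{\tau_1}z+o(\rho)$ uniformly, so Step 1 applies for small $\rho$. Since $x\mapsto D(\tau_0)$ is a diffeomorphism, $x_*$ is split between $\Gamma_1$ and $\Gamma_2$. This proves Proposition 3 and the first claim of Theorem 4.

**Step 3: the upper bound.** From now on $I=\{1,2,3\}$, so that $\kappa=\lambda_1/\lambda_2$. Let $A_\rho$ be the set of values $D(\tau_0)$ of norm at most $\rho$ whose trajectories do not start in $\Gamma_1\cup\Gamma_2$. By Step 1, these trajectories avoid $\pm\mathcal C$ while $|D|\le r$. By (C3), they stay in this ball until the time
$$\tau_\rho=\frac{\log(1/\rho)-C}{\lambda_2+\eta}.$$
If two points of $A_\rho$ differ by $b\,\mathbf e$, then (C1) and (C2) give $|b|e^{(\lambda_1-\eta)(\tau_\rho-\tau_0)}\le2r$. By Fubini's theorem,
$$\operatorname{vol}(A_\rho)\le C\rho^{\,d-1+(\lambda_1-\eta)/(\lambda_2+\eta)}.$$
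The map $x\mapsto D(\tau_0)$ is bi-Lipschitz and $\eta$ is arbitrarily small. Both volumes in the theorem are therefore at most $\rho^{d-1+\kappa-o(1)}$.

**Step 4: the lower bound.** Now take $E^+=T$, so that $\lambda_+=\lambda_2$ and $\lambda_-=0$. Start at time $\tau_0$ from the disk $\{D\in T:|D|\le r\}$, and run each solution until time $\tau$ or until $|D|=r$, whichever comes first. By (C1) and (C2), nonzero solutions satisfy $\chi\le\eta$ and cross $|D|=r$ transversally.

The projection $\pi D$ of the stopped solution thus defines a continuous self-map of the disk that fixes the boundary. Such a map is onto. Solutions stopped at $|D|=r$ have $|\pi D|>r/2$. Consequently, every point of $T$ of norm at most $r/2$ equals $\pi D(\tau)$ for a solution with
$$|D(\tau)|\le r,\qquad|D(\tau_0)|\le C\rho,\qquad\rho:=e^{-(\lambda_2-\eta)\tau}.$$

By Lemma 9, there is a closed disk $V\subset\mathcal B_3\cap T\cap B_{r/2}(0)$ of positive area. For each point of $V$ take such a solution, and displace $D(\tau)$ by any vector of $T^\perp$ of length at most $\rho$. The displaced points lie in a fixed compact subset of $\mathcal B_3$, so for large $\tau$ their trajectories start in $\Gamma_3$. They also start in $B_{C\rho}(x_*)$, because the maps $Y_s^{-1}$ are $1$-Lipschitz.

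Recall that $y=Y_s(x_*)+D/s$. By Fubini's theorem, the open set $Y_s(\Gamma_3\cap B_{C\rho}(x_*))$ has volume at least $C^{-1}s^{-d}\rho^{d-2}$ within distance $1$ of $Y_s(x_*)=o(s)$. There the density of $(Y_s)_\#\mu_0$ is $e^{-(R^2+o(1))\tau}$. Since $R^2=\lambda_1+\lambda_2$,
$$\operatorname{vol}\big(\Gamma_3\cap B_{C\rho}(x_*)\big)\ge\mu_0\big(\Gamma_3\cap B_{C\rho}(x_*)\big)\ge\rho^{\,d-2+\frac{\lambda_1+\lambda_2}{\lambda_2-\eta}+o(1)}.$$
As $\eta\to0$, the exponent tends to $d-1+\kappa$. ∎

### B.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* By Proposition 3 and Theorem 4, every corner belongs to $\gamma^{-1}(O)$ for a critical point of index $j\ge3$. There is no such point if $d=2$.

Otherwise take $O=0$ and $E^+=T$. For integers $N\ge\tau_0$, let $\Sigma_N$ consist of the points of $\gamma^{-1}(0)$ whose weights stay within $r'$ of $p$ for $\tau\ge N$. By Lemma 2, these sets cover $\gamma^{-1}(0)$. For two distinct points of $\Sigma_N$, the difference $\Delta$ satisfies (4) for $\tau\ge N$, and $\pi\Delta\to0$. By (C1) and (C2), this forces $\chi>\eta$ at $\tau=N$. So a diffeomorphic image of $\Sigma_N$ is a Lipschitz graph over a subset of $T^\perp$, and $\dim\Sigma_N\le d-j$. ∎

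*Proof of Corollary 6.* Suppose that the sets $Y_s(\Gamma_k)$ are pairwise separated by hyperplanes. They then lie in disjoint open polyhedra $P_k$, and each has full measure in its polyhedron. At the image of a point that is not a corner, each of these sets has Lebesgue density $0$, $\frac12$ or $1$. In the relative interior of a $(d-2)$-dimensional face of $P_k$, the density lies strictly between $0$ and $\frac12$. By Theorem 5, no such face exists. Each $P_k$ is therefore a half-space or a slab.

If $a_k$ is a vertex of the convex hull, there is an open set of directions $z$ with $\langle z,a_k-a_l\rangle>0$ for all $l\ne k$. The velocity in (1) is bounded, so Lemma 1 applied at time $s+1$ gives $\ell z\in Y_s(\Gamma_k)$ for all large $\ell$. Thus $P_k$ is not a slab. The hull has at least three vertices, and three open half-spaces cannot be pairwise disjoint. ∎

## C Proofs for Walls of the FM Cells

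### C.1 An Analytic Description of the Wall

Normalize the Gabriel pair to $a_k=\mathbf e$ and $a_l=-\mathbf e$, where $\mathbf e$ now denotes any unit vector. If the reflection in $\mathbf e^\perp$ permutes the atoms, the flow preserves $\mathbf e^\perp$ and its two sides. By Proposition 3, $Y_s(W)$ then lies in $\mathbf e^\perp$. This proves one direction of Theorem 7 and its last sentence. For the converse we may assume $n\ge3$.

Write the other atoms as $a_j=b_j\mathbf e+z_j$ with $z_j\perp\mathbf e$. The center $c$ of the sphere is orthogonal to $\mathbf e$, and $2\langle z_j,c\rangle=|a_j|^2-1>0$. Put $\delta=\min_j\langle z_j,c\rangle$ and $P=\max_j|a_j|>1$. For $y=h\mathbf e+q$ with $q\perp\mathbf e$, set
$$X=sh,\qquad\theta=sq-s^2c,\qquad Z(X,\theta)=2\cosh X+\sum_je^{b_jX+\langle\theta,z_j\rangle}.$$
Then (1) reads
$$h'=\partial_XZ/Z=:X+f(X,\theta),\qquad q'=\nabla_\theta Z/Z=:g(X,\theta).\tag{5}$$
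The sphere is what makes $Z$ independent of $s$.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors, and let $E(\theta)=\max_j|e^{\langle\theta,z_j\rangle}|$. There is $C_0\ge1$ such that, whenever $|X|\le1$, $E\le1$ and $|Z|\ge1$,
$$|f|\le C_0(|X|^2+E),\qquad|g|\le C_0E.\tag{6}$$

We fix a small $\eta_1\in(0,1)$ with the following property: for $\ell\ge0$,
$$|X|\le\tfrac1{2P}\ \text{ and }\ |\theta+\ell c|\le\eta_1\ell\quad\Longrightarrow\quad E\le e^{-\delta\ell/2}\ \text{ and }\ \operatorname{Re}Z\ge1.\tag{7}$$
The first bound holds once $\eta_1P\le\delta/2$. For the second, note that $\operatorname{Re}(2\cosh X)>3/2$. If $\eta_1P\ell\le1$, every other term of $Z$ has argument at most $3/2<\pi/2$ in absolute value. Otherwise their sum has modulus at most $ne^{1/2-\delta/(2\eta_1P)}$, which is below $1/2$ for small $\eta_1$.

Put $\eta=\eta_1/\max(3,|c|)$ and $\beta=\sin(\eta/4)$, and define
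$$S=\{s\in\mathbb C:\operatorname{Re}s>\beta|s|\},\qquad\Omega_L=\{\theta\in\mathbf e^\perp\subset\mathbb R^d:\langle\theta,z_j\rangle<-L\text{ for all }j\}.$$

**Lemma 11.** *There are $L_0$ and a function $X^\infty$ on $S\times\Omega_{L_0}$, holomorphic in the first variable, and real-valued and real-analytic on $(0,\infty)\times\Omega_{L_0}$, with the following properties.*

*(a) $|X^\infty|\le Ce^{-\beta L/2}$ on $S\times\Omega_L$ for every $L\ge L_0$.*

*(b) For $s_0>0$ and $\theta_0\in\Omega_{L_0}$, the trajectory with $(X,\theta)=(X^\infty(s_0,\theta_0),\theta_0)$ at time $s_0$ starts in $W$. For $s\ge s_0$, its coordinate $X$ is bounded and*
$$\theta(s)=\frac s{s_0}\big(\theta_0+v(s)\big)-s(s-s_0)c,\qquad|v(s)|<1.\tag{8}$$

*(c) Every point of $W$ arises in this way.*

*Proof.* We use the Lyapunov–Perron method on the ray $s=s_0+u$, $u\ge0$, where $s_0\in S$. We also allow complex $\theta_0$, with $\operatorname{Re}\theta_0\in\Omega_L$ and $|\operatorname{Im}\theta_0|<1$. With $v=s_0(q-q(s_0))$, the formula in (8) is an identity. The solutions of (5) with small $(X,v)$ are the fixed points of
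$$\tilde X(s)=-s\int_s^{s+\infty}e^{(s^2-\varsigma^2)/2}f\,d\varsigma,\qquad\tilde v(s)=s_0\int_{s_0}^sg\,d\varsigma .\tag{9}$$
Consider this map on the open unit ball of continuous functions of $u$, for the norm $\max(\|X\|_\infty/\varepsilon,\|v\|_\infty)$ with $\varepsilon=\beta/(8C_0)$.

We have $\operatorname{Re}(s/s_0)\ge\beta|s/s_0|$ and $|s/s_0|\ge1$. If $\beta L\ge4P$, then (8) gives
$$E\le e^{-\beta L/2}e^{-\delta\beta|s_0|u}.$$
So (6) applies for large $L$. The kernel in (9) has modulus at most $e^{-\beta|s|(\varsigma-s)}$. Therefore
$$\|\tilde X\|_\infty\le\tfrac18\|X\|_\infty+C_0\beta^{-1}e^{-\beta L/2},\qquad\|\tilde v\|_\infty\le C_0(\delta\beta)^{-1}e^{-\beta L/2}.$$
For $L\ge L_0$ large, the map sends the unit ball into the closed ball of radius $1/4$. It is holomorphic in $(X,v,s_0,\theta_0)$, so by Cauchy's estimate it is a $\frac13$-contraction of the smaller ball. Its unique fixed point is holomorphic in the parameters, and real for real parameters. Define $X^\infty(s_0,\theta_0)=X(s_0)$.

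The displayed bound gives (a). For real parameters, $h\to0$ and $q$ is bounded, so $y/s\to0$. This gives (b). Finally, a trajectory from $W$ has $X=\frac12\xi_{kl}\to0$ by Lemma 2, and $\theta=-s^2c+o(s^2)$. For large $s_0$ it has $\theta(s_0)\in\Omega_{L_0}$, lies in the unit ball and solves (9). This gives (c). ∎

**Lemma 12.** *Let $s_1\ge0$. If a nonempty relatively open subset of $Y_{s_1}(W)$ lies in a hyperplane, then $Y_{s_1}(W)\subset\mathbf e^\perp$.*

*Proof.* By Lemma 11, $Y_{s_1}(W)$ is the image of the connected open set $(0,\infty)\times\Omega_{L_0}$ under a real-analytic map. Hence all of it lies in the hyperplane.

Fix $s_0>s_1$ and $\zeta\in\mathbf e^\perp$. Take the trajectory of Lemma 11(b) with $q(s_0)=\zeta-\ell c$, and let $\ell\to\infty$. Then $h(s_0)\to0$ by (a). On $[0,s_0]$ we have $y=-\ell c+O(1)$, so (5) gives
$$|q'|\le Ce^{-\delta\ell s},\qquad|h'|\le s_0|h|+Ce^{-\delta\ell s}.$$
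By Gronwall's lemma, $y(s_1)=\zeta-\ell c+o(1)$. An affine function vanishing at all these points vanishes at $\zeta$. So the hyperplane is $\mathbf e^\perp$. ∎

### C.2 Flatness at Time Zero Propagates

**Lemma 13.** *If $W\subset\mathbf e^\perp$, then $X^\infty=0$ on $(0,\infty)\times\Omega_{L_0}$.*

*Proof.* Define
$$U_0=\{\sigma\in\mathbb C:|\operatorname{Im}\sigma|<\eta(1-\operatorname{Re}\sigma)\},\qquad U_\infty=\{s^2:s\in S\}=\{\sigma\ne0:|\arg\sigma|<\pi-\eta/2\}.$$
These two sets cover $\mathbb C$. Their intersection is connected and contains $(0,1)$.

**Step 1: trajectories from $\mathbf e^\perp$ in complex time.** Let $L$ be large. For $\sigma\in U_0$ and complex $\zeta\perp\mathbf e$ with $|\zeta+Lc|<\eta L$, consider on $0\le u\le1$ the system
$$\frac{d\hat h}{du}=\sigma(X+f),\qquad\frac{d\hat q}{du}=\sigma g,\qquad X=u\hat h,\qquad\theta=u(\zeta+\hat q)+u(1-u)\sigma c,\tag{10}$$
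with $\hat h(0)=0$ and $\hat q(0)=0$. For real $\zeta$ and $\sigma=s_0^2>0$, this is the trajectory of $x=(\zeta+\sigma c)/s_0$, written in the variables $s=us_0$, $\hat h=s_0h$ and $\hat q=s_0(q-x)$.

Let $\varepsilon'=\min(\frac1{2P},\frac1{36C_0})$. We estimate the solution as long as $|X|\le\varepsilon'$ and $|\hat q|\le\eta L$. Put $N=1-\operatorname{Re}\sigma>0$, so that $|\sigma|\le1+2N$, and put $\ell(u)=uL+u(1-u)N$. Then
$$\theta+\ell c=u(\zeta+Lc+\hat q)+u(1-u)(1+i\operatorname{Im}\sigma)c .$$
If $\eta L\ge|c|$, this has norm at most $\eta_1\ell$, so (6) and (7) apply. First,
$$|\hat q|\le C_0(1+2N)\int_0^1e^{-\delta Nu(1-u)/2}\,du\le C_0(1+16/\delta)=:C_1 .$$
Next, $X(u)=\int_0^uK(u,r)f\,dr$ with $K=u\sigma e^{\sigma(u^2-r^2)/2}$. Since $u^2-r^2\ge u(u-r)$,
$$|K|\le e^{1/2}u(1+2N)e^{-N(u^2-r^2)/2},\qquad\int_0^u|K|\,dr\le5e^{1/2}<9 .$$
Where $\ell(r)\ge L^{1/4}$, we have $E\le e^{-\delta L^{1/4}/2}$. Where $\ell(r)<L^{1/4}$, we have $r\le1/2$, and hence $r<r_1:=2L^{1/4}/(L+N)$. As $\sqrt N\,r_1\le L^{-1/4}$, the kernel satisfies $|K|\le e(1+2\sqrt N)$ for such $r$. Its integral over these $r$ is therefore at most $11L^{-1/4}$. Altogether,
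$$|X|\le C_0\big(9\varepsilon'^2+9e^{-\delta L^{1/4}/2}+11L^{-1/4}\big)\le\varepsilon'/2$$
for large $L$, uniformly in $\sigma$ and $\zeta$. If also $\eta L>C_1$, neither assumed bound is ever attained. So the solution exists on $[0,1]$, obeys these estimates, and is holomorphic in $(\sigma,\zeta)$.

**Step 2: prescribing the endpoint.** Fix a real $\theta_0\perp\mathbf e$ with $|\theta_0+Lc|<1$. For large $L$, every such $\theta_0$ lies in $\Omega_{L_0}$. On the ball $|\zeta+Lc|\le\eta L/2$, Cauchy's estimate gives $\|\partial_\zeta\hat q(1)\|\le2C_1/(\eta L)$. For large $L$, the map $\zeta\mapsto\theta_0-\hat q(1)$ is thus a contraction of this ball into itself. Exactly one $\zeta$ in the ball gives $\theta(1)=\theta_0$, and it is holomorphic in $\sigma$.

Let $X^0(\sigma)$ be the corresponding value of $X(1)$. This function is holomorphic and bounded on $U_0$, and $X^0(0)=0$.

**Step 3: gluing.** Let $s_0\in(0,1)$. The trajectory given by Lemma 11(b) for $(s_0,\theta_0)$ starts at a point $x\in W\subset\mathbf e^\perp$. It therefore solves (10) with $\sigma=s_0^2$ and $\zeta=s_0x-s_0^2c$. Moreover, $|\zeta-\theta_0|=s_0|q(s_0)-x|\le P$, so for large $L$ this $\zeta$ is the one selected in Step 2. Hence $X^0(s_0^2)=X^\infty(s_0,\theta_0)$.

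By the identity theorem, $X^0(\sigma)$ and $X^\infty(\sqrt\sigma,\theta_0)$ agree on $U_0\cap U_\infty$. Together they define a bounded entire function that vanishes at $0$. By Liouville's theorem, it is zero. As $\theta_0$ ranges over an open set, analyticity completes the proof. ∎

### C.3 Proofs of Theorems 7 and 8

*Proof of Theorem 7.* Assume that $Y_{s_1}(W)$ has a flat piece. By Lemma 12, together with Lemma 13 if $s_1=0$, there is $s_0>0$ with $X^\infty(s_0,\cdot)=0$.

For $z\in\{z_j\}$, put $B_z=\sum_{j:z_j=z}b_j$. On the sphere, $z_j$ determines $|b_j|$. So the reflection permutes the atoms exactly when the set $\mathcal Z=\{z:B_z\ne0\}$ is empty. Suppose that it is not.

Choose $\omega\in\mathbf e^\perp$ close to $c$ such that $\langle\omega,\cdot\rangle$ has a unique minimizer $z_*$ on $\mathcal Z$. If $\omega$ is close enough, all $\langle\omega,z_j\rangle$ are positive, and $z_*$ also minimizes $\langle c,\cdot\rangle$ on $\mathcal Z$. After replacing $\mathbf e$ by $-\mathbf e$ if necessary, $B_{z_*}>0$.

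Take the trajectory of Lemma 11(b) with $\theta_0=-\ell\omega$ and $\ell$ large. By (8),
$$\langle\theta(s),z_*-z\rangle\ge\ell\langle\omega,z-z_*\rangle-2P\qquad\text{for all }s\ge s_0\text{ and }z\in\mathcal Z\setminus\{z_*\}.$$
Hence $\partial_XZ(0,\theta(s))=\sum_zB_ze^{\langle\theta(s),z\rangle}>0$ for all $s\ge s_0$. Since $\log Z$ is convex in $X$, (5) gives $h'>0$ whenever $h\ge0$. But $h(s_0)=0$, so $h$ is positive and increasing afterwards, and $X=sh\to\infty$. This contradicts Lemma 11(b). ∎

*Proof of Theorem 8.* Conditions 1 and 2 each imply condition 3, as noted in Section 2.

Assume condition 3. By Lemma 2 and Proposition 3, the wall of each Gabriel pair is nonempty and lies in the closures of both cells. At time $t$ it therefore lies in their separating hyperplane. By Theorem 7, the reflection of each Gabriel pair permutes the atoms.

The graph of Gabriel pairs is connected. Otherwise, take a closest pair of atoms in different components. Its closed diametral ball contains a third atom, which is strictly closer to both, a contradiction. So these reflections generate a group that is transitive on the atoms. It acts trivially on the directions orthogonal to their affine hull. Each element is thus determined by a permutation of the atoms, and the group is finite. This is condition 4.

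Assume condition 4, and put the origin at the barycenter, which the group fixes. Let
$$V_k=\{y:\langle y,a_k-a_l\rangle>0\text{ for all }l\ne k\}.$$
Each closed chamber of the group contains exactly one atom $a_k$ [10, Theorem 1.12]. That chamber lies in $\overline{V_k}$. Indeed, for $y$ in the open chamber, an atom maximizing $\langle y,\cdot\rangle$ cannot be strictly separated from $y$ by a mirror, since its mirror image would do better. Hence $\overline{V_k}$ is a union of closed chambers.

The flow (1) commutes with the group, so it preserves each mirror and each chamber. Therefore $Y_s(V_k)=V_k$. Since $Y_s^{-1}$ is $1$-Lipschitz, a trajectory from $V_k$ keeps at least its initial distance from $\partial V_k$. Thus $\xi_{kl}=s\langle y,a_k-a_l\rangle\to\infty$, and $V_k\subset\Gamma_k$ by Lemma 1.

The cells are open and disjoint, so $\Gamma_k=V_k$, and then $\gamma_t(\Gamma_k)=V_k$ as well. These sets are convex, which is condition 1. On them, $\gamma\circ\gamma_t^{-1}$ is the gradient of the convex function $\max_k\langle\cdot,a_k\rangle$. By Brenier's theorem, this gives condition 2. ∎
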